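# The Trade-off Between Cutting and Branching in Piecewise Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vielma, Keha and Nemhauser solve nonconvex piecewise linear problems by combining *SOS2* branching with valid inequalities. We determine how much branching such inequalities can save. Fix a rational system of linear equations in bounded variables and let each cost function have $T$ equal segments. Allow every node any linear relaxation with $O(T^\sigma)$ inequalities, $\sigma\ge1$, that is chosen independently of the objective, with auxiliary variables permitted. We prove that the best possible worst case number of nodes is $T^{\nu(\sigma)+o(1)}$ as $T\to\infty$, where $\nu$ is an explicit function of the column matroid of the system. The lower bound holds for search trees tailored to the objective and for a small constant optimality tolerance. For transportation problems with many supply and demand nodes, the exponent obtained with all one row inequalities is asymptotically that of complete enumeration. We also show that branching on the binary digits of the segment numbers never gives a larger exponent than *SOS2* branching and can give a smaller one.

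*Key words:* Piecewise Linear Optimization, Branch-and-Cut, Extended Formulations, Matroid Tree-Width

## 1 Introduction

This paper concerns the problem

$$
\min\Big\{\sum_{j\in N}f_j(x_j)\;:\;x\in X\Big\},\qquad X=\{x\in[0,1]^n: Gx=b\},
$$

where $N=\{1,\dots,n\}$, $n\ge 3$, $G$ and $b$ are integral, and each $f_j$ is a lower semicontinuous piecewise linear function with $T$ equal segments. Other rational data and finite bounds reduce to this form by scaling and translation. We assume that $X\neq\emptyset$ and, without loss of generality, that $Gx=b$ defines the affine hull of $X$. The polytope $X$ is fixed and $T$ grows.

Keha, de Farias and Nemhauser [15] gave a branch-and-cut algorithm without binary variables for continuous costs. Vielma, Keha and Nemhauser [21] extended it to semicontinuous costs. Their experiments raise two questions: how many nodes can cuts save, and is anything lost by branching without binary variables?

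We answer both questions in the worst case, up to a factor $T^{o(1)}$. The cuts available at a node may be any family implied by a linear formulation of size $O(T^\sigma)$ that does not depend on the objective. We show that the optimal number of nodes is then $T^{\nu(\sigma)+o(1)}$ and give a formula for $\nu$. For example, with $m$ generic rows and $n\ge 2m+1$,

$$
\nu(\sigma)=(n-m)\Big(1-\frac{\sigma}{m+1}\Big)\qquad\text{for } 1\le\sigma\le m+1.
$$

Lower bounds on tree size such as [2,7,8] start from a given formulation, and [14] studies the balance between cutting and branching in an abstract model. Lower bounds for extended formulations, which begin with [22], cover all formulations but involve no branching. Those closest to ours are the tree-width bounds of [10] and the recent results of [18,19]. The trade-offs in [5] concern the number of integer variables. We know of no earlier result that determines the tree size as a function of the size of an arbitrary relaxation.

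Section 2 defines the model and states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats generic rows, transportation problems, binary variables and inequality constraints.

## 2 *SOS2* branch-and-cut and its exponent

In this section we recall the *SOS2* model, specify the algorithms that we consider and define $\nu$.

### 2.1 The Model

The continuous model of [15] uses the breakpoints $d^k=k/T$ for $0\le k\le T$. The semicontinuous model of [21] uses $d^k=\lfloor k/2\rfloor/T$ for $0\le k\le 2T$. Our results hold for both. The constraints are

$$
x_j=\sum_k d^k\lambda_j^k,\qquad \sum_k\lambda_j^k=1,\qquad \lambda_j\ge0\quad\forall j\in N,\qquad Gx=b,
$$

together with the *SOS2* condition that each $\lambda_j$ is supported on a pair $\{k,k+1\}$. We call $Td^k$ the *segment number* of this pair. The objective is linear in $\lambda$. If $f_j$ is continuous, the coefficient of $\lambda_j^k$ is $f_j(d^k)$.

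A *node* $I=(I_j)_{j\in N}$ restricts the support of each $\lambda_j$ to an interval $I_j$ of at least two indices. *SOS2 branching* picks $j$ and an interior index $k$ of $I_j$, and replaces $I_j$ by $\{i\in I_j:i\le k\}$ in one child and by $\{i\in I_j:i\ge k\}$ in the other.

A *relaxation scheme* assigns to each node $I$ a polyhedron $Q(I)$, in $\lambda$ and any auxiliary variables, whose projection contains the feasible points of $I$. Its *size* is the largest number of inequalities used for any $Q(I)$. A search tree *closes the gap to $\delta$* if, for every leaf $I$, the objective on $Q(I)$ is at least the optimal value minus $\delta$.

The scheme is fixed before the objective, but the tree may depend on the objective in any way. Adaptive cut generation is covered whenever the cuts used at $I$ are implied by $Q(I)$. We will see that a scheme of size $O(T^2)$ implies all one row inequalities, including those of [15,21]. Some restriction on cuts is necessary, since a single cut parallel to the objective closes the gap.

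We also consider *digit branching*, which fixes one binary digit of the segment number of the pair supporting some $\lambda_j$. This is variable branching in the disaggregated logarithmic model of [20] with the standard binary encoding. Schemes for digit branching are defined in the same way.

### 2.2 The Exponent

Let $C=\ker G$ and $\kappa=\dim C$. For $J\subseteq N$, let $r(J)$ be the rank of the columns of $G$ in $J$, let $x_J$ be $x$ with its entries outside $J$ set to zero, and let $C_J=\{x\in C:x=x_J\}$. For a partition $\pi$ of $N$ define

$$
w_J(\pi)=\sum_{S\in\pi}r(S\cap J)-r(J)=\dim C_J-\sum_{S\in\pi}\dim C_{S\cap J}. \tag{1}
$$

This is the rank of the map $x\mapsto(Gx_S)_{S\in\pi}$ on $C_J$, so it is nondecreasing in $J$.

A *decomposition* is a tree with leaf set $N$ whose internal vertices have degree three. Each internal vertex *displays* a partition of $N$ into three parts. A *schedule* is a list $\mathcal J=(J_i,\alpha_i)_{i=1}^D$ with $J_i\subseteq N$, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. It is *nested* if $J_1\supseteq\dots\supseteq J_D$. Its dimension and width are

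$$
\dim\mathcal J=\sum_i\alpha_i\dim C_{J_i},\qquad
\operatorname{wd}\mathcal J=\min_{\text{decompositions}}\ \max_{\pi\text{ displayed}}\ \sum_i\alpha_i w_{J_i}(\pi).
$$

A schedule describes a node at which only the variables in $J_i$ are free in the $i$th group of digits, counted from the least significant. That group holds a fraction $\alpha_i$ of all digits. For the schedule consisting of $N$ alone, the width is, up to the convention at the leaves, the tree-width of the code $C$ [13] or of the dual of the column matroid of $G$ [11].

Now define

$$
\nu(\sigma)=\kappa-\max\{\dim\mathcal J:\mathcal J\text{ nested},\ \operatorname{wd}\mathcal J\le\sigma\}. \tag{2}
$$

The maximum is attained because there are finitely many chains of sets. Moreover, $\nu$ is continuous for $\sigma>0$. Indeed, multiplying all weights by $t\le1$ and appending $(\emptyset,1-t)$ multiplies both dimension and width by $t$.

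**Theorem 1** *Fix $X$ and $\sigma\ge1$, and consider SOS2 branching.*

*(a) There are a relaxation scheme of size $O(T^\sigma)$ and a search tree with $O(T^{\nu(\sigma)}\log T)$ nodes that closes the gap to $0$ for every objective.*

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $T$. For every relaxation scheme of size at most $T^{\sigma+\delta}$ there are continuous costs $f_j$, with $T$ equal segments and values in $[0,1]$, for which every search tree that closes the gap to $\delta$ has at least $T^{\nu(\sigma)-\varepsilon}$ leaves.*

## 3 The upper bound

In this section we prove Theorem 1(a) in a form that also covers digit branching. At the leaves we use the standard conversion of a dynamic program into a linear program [17]. Related decompositions appear in [3,6,13].

**Proposition 1** *Let $\sigma\ge1$ and let $\mathcal J$ be a schedule of width at most $\sigma$. For digit branching there are a scheme of size $O(T^\sigma)$ and a tree with $O(T^{\kappa-\dim\mathcal J}\log T)$ nodes such that the relaxation at each leaf projects onto the convex hull of its feasible points. If $\mathcal J$ is nested, the same holds for SOS2 branching.*

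**PROOF.** Let $M_i=2^{\lceil\alpha_i\log_2T\rceil}$. Write the vector of segment numbers as
$$k=\sum_i M_1\cdots M_{i-1}\,k^i,\qquad k^i\in\{0,\dots,M_i-1\}^n.$$
For a feasible point, $Gk$ is within $O(1)$ of $Tb$ and so takes $O(1)$ values. Since $Gk^1\equiv Gk\pmod{M_1}$ and $\|Gk^1\|=O(M_1)$, the vector $Gk^1$ also takes $O(1)$ values. Subtracting it, dividing by $M_1$ and repeating gives the same conclusion for every $Gk^i$.

We will use the following fact twice. If a fixed rational linear map has rank $w$ on a fixed subspace, then it takes $O(M^w)$ values on the integer points of $[0,M)^n$ in any translate of that subspace.

Branch on the digits of $k_j^i$ for all $j\notin J_i$, most significant first, and stop at nodes with no feasible point. Projection onto the coordinates outside $J_i$ has rank $\kappa-\dim C_{J_i}$ on $C$. Hence there are $O(T^{\kappa-\dim\mathcal J})$ nonempty leaves. The depth is $O(\log T)$, which gives the bound on the number of nodes. If $\mathcal J$ is nested, only leading digits are fixed. Every step that has segments on both sides then splits an interval of segments and is an *SOS2* branching, and the other steps can be omitted.

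Use the empty polyhedron at empty nodes and the ordinary LP relaxation at all other nodes except the nonempty leaves. It remains to describe the convex hull at such a leaf.

Once the supporting pairs are fixed, the feasible set is affinely isomorphic to the product of a cube and the intersection of $X$ with a box. The cube comes from pairs with equal breakpoints. By Cramer's rule, every extreme point therefore has $\Delta Tx\in\mathbb Z^n$, for an integer $\Delta$ depending only on $G$. Its component $\lambda_j$ is a unit vector whenever $x_j$ is a breakpoint. Thus the hull is $\operatorname{conv}Y$, where
$$Y=\Big\{\lambda\in\prod_j\Omega_j:Gx=b\Big\}$$
and $\Omega_j$ consists of the $O(T)$ vectors of this form that are allowed at the leaf.

Take a decomposition attaining $\operatorname{wd}\mathcal J$. The *states* of its leaf $j$ are the elements of $\Omega_j$. The states of a vertex displaying $\pi$ are the values of $(Gx_S)_{S\in\pi}$ on $Y$. For an edge separating $S$ from $N\setminus S$, a state at either end specifies $Gx_S$, using $Gx_S+Gx_{N\setminus S}=b$.

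Introduce a probability distribution on the states of each vertex. Require the two ends of each edge to induce the same distribution of $Gx_S$, and let $\lambda_j$ be the mean at leaf $j$. Every point of $\operatorname{conv}Y$ extends to a solution of this linear system. Conversely, given a solution, we can sample states along the tree so that adjacent states agree and each vertex has its prescribed distribution. Summing along the tree shows that the sampled leaf states form a point of $Y$. The formulation is therefore exact.

Finally, on $Y$ the vector $Tx-k$ takes $O(1)$ values and each $k^i$ lies in $O(1)$ translates of $C_{J_i}$. A vertex displaying $\pi$ thus has $O(\prod_iM_i^{w_{J_i}(\pi)})=O(T^\sigma)$ states. ∎

This proof does not need $Gx=b$ to be the affine hull, so it applies to any subsystem of $t$ rows. A *caterpillar* is a decomposition in which every displayed partition has a singleton part. By (1), it has width at most $t+1$ for such a subsystem. The convex hull of the $t$ row relaxation therefore has a formulation of size $O(T^{t+1})$, and its hull at any *SOS2* node is a face of this polytope. Intersecting over all subsystems gives the following.

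**Corollary 1** *For $t\ge1$, a scheme of size $O(T^{t+1})$ implies, at every SOS2 node, all inequalities that are locally valid for a relaxation keeping at most $t$ rows.*

## 4 The lower bound

In this section we prove Theorem 1(b). We construct an objective that vanishes on a constant fraction of a large set of test points. A leaf whose schedule has large width can contain only a small share of these zeros, because otherwise its relaxation leaves a gap. Leaves of small width must therefore cover many zeros, and by (2) each of them contains few points.

### 4.1 A Consequence of Large Width

Let $L$ be a subspace of $(\mathbb F_p^D)^N$. We write $u_j\in\mathbb F_p^D$ for *block $j$* of a vector $u$, and define $u_S$ and $L_S$ blockwise. For a partition $\pi$ of $N$ let
$$\Psi(\pi)=\dim L-\sum_{S\in\pi}\dim L_S.$$
The *width* of $L$ is the minimum over decompositions of the largest value of $\Psi$ on a displayed partition.

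We use the duality theorem of Amini, Mazoit, Nisse and Thomassé [1], in the form given in [16, Theorems 3 and 5 and Section 5]. For a part $A\in\pi$ and a set $B$, let $\pi[A,B]$ be obtained by moving all elements of $N\setminus B$ into $A$ and discarding empty parts. A function $\Psi$ on partitions is *submodular* if

$$
\Psi(\pi)+\Psi(\pi')\ge\Psi(\pi[A,B])+\Psi(\pi'[B,A])\qquad\forall A\in\pi,\ B\in\pi'.
$$

**Theorem 2 ([1,16])** *Let $\Psi$ be submodular. Suppose that every tree with leaf set $N$ has an internal vertex whose partition satisfies $\Psi\ge k$. Then there is a family $\mathcal B$ of pairwise intersecting sets, each with at least two elements, that contains a part of every partition with $\Psi<k$.*

Our $\Psi$ is submodular. The natural map from $\bigoplus_{S\in\pi,\,S\ne A}L_S$ to $L_{B\cup(N\setminus A)}/L_B$ has kernel $\bigoplus_{S\ne A} L_{S\cap B}$, so
$$
\sum_{S\in\pi,\,S\ne A}(\dim L_S-\dim L_{S\cap B})\le\dim L_{B\cup(N\setminus A)}-\dim L_B .
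$$
Adding the symmetric inequality gives submodularity. Also, merging parts does not increase $\Psi$, so any tree can be turned into a decomposition without increasing its largest value. Theorem 2 therefore applies when $k$ is the width of $L$.

**Lemma 1** *Let $p>2^{2^n}+1$ and let $L$ have width $k\ge1$. There are a $k$-dimensional subspace $W\subseteq L$ and a map $\rho:W\setminus\{0\}\to N$ such that, for all nonzero $u,u'\in W$:*

*(i) $u_{\rho(u)}\ne0$;*

*(ii) if $u_S,u'_{S'}\in L$, $\rho(u)\in S$ and $\rho(u')\in S'$, then $S\cap S'\neq\emptyset$.*

**PROOF.** Take $\mathcal B$ from Theorem 2. We may assume $N\in\mathcal B$. For a family $\mathcal D$ of subsets of $N$ let
$$U(\mathcal D)=\{x\in L:x_S\in L\ \ \forall S\in\mathcal D\}.$$
Choose $W$ of dimension $k$ so that it meets trivially every $U(\mathcal D)$ of codimension at least $k$ in $L$. This can be done one basis vector at a time, since $k\le\dim L$ and $L$ is not a union of fewer than $p$ proper subspaces.

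Fix a nonzero $u\in W$. Let $\mathcal D=\{S:u_S\in L\}$, which is closed under complements, and let $U=U(\mathcal D)$. Since $u\in U\cap W$, the codimension of $U$ is less than $k$.

We claim that the members $S_1,\dots,S_t$ of $\mathcal D\cap\mathcal B$ have a common element. Put $A_0=N$, $A_i=S_1\cap\dots\cap S_i$ and
$$e_i=\dim L_{A_i}-\dim(L_{A_i}\cap U).$$
If $x\in L_{A_{i-1}}\cap U$, then $x_{A_i}=x_{S_i}\in L$. Hence
$$
L_{A_i}\oplus L_{A_{i-1}\setminus A_i}\ \supseteq\ (L_{A_{i-1}}\cap U)+L_{A_i}.
$$
The right side has dimension $\dim L_{A_{i-1}}-e_{i-1}+e_i$, so
$$
\dim L_{A_{i-1}}-\dim L_{A_i}-\dim L_{A_{i-1}\setminus A_i}\le e_{i-1}-e_i .
$$
Summing over $i$ shows that the partition formed by the nonempty sets among $A_0\setminus A_1,\dots,A_{t-1}\setminus A_t,A_t$ has $\Psi\le e_0<k$. One of its parts is therefore in $\mathcal B$. That part is not $A_{i-1}\setminus A_i$, which is disjoint from $S_i\in\mathcal B$. So $A_t\in\mathcal B$, and the claim follows.

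Choose $\rho(u)\in A_t$. We show that every $S\in\mathcal D$ containing $\rho(u)$ belongs to $\mathcal B$. This is clear for $S=N$. Otherwise $U\subseteq L_S\oplus L_{N\setminus S}$ gives $\Psi(\{S,N\setminus S\})<k$, so one of the two parts is in $\mathcal B$. It is not $N\setminus S$, which lies in $\mathcal D$ and misses $\rho(u)$. This proves (ii). If (i) failed, the singleton $\{\rho(u)\}$ would lie in $\mathcal D$ and hence in $\mathcal B$, which is impossible. ∎

### 4.2 Sunflowers and Hashing

Let $\mathcal C$ be a finite vector space over $\mathbb F_p$, let $M=p^\ell$ and fix an integer $K\ge2$. For a nonzero subspace $U\subseteq\mathcal C$, a *$U$-sunflower* is a set of $K$ points of $\mathcal C^\ell$ such that the $\ell$ components of the difference of any two distinct points span $U$. The next lemma follows the argument of Erdős and Rado [9].

**Lemma 2** *Let $W\subseteq\mathcal C$ have dimension $k\ge1$ and let $P$ be a subset of a coset of $W^\ell$. Then:*

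*(i) $P$ is a disjoint union of $W$-sunflowers and at most $p^kKM^{k-1}$ other points;*

*(ii) $P$ is a disjoint union of $U$-sunflowers, for various $U\subseteq W$, and at most $(p^kK)^k$ other points.*

**PROOF.** Suppose that a subset of the coset contains no $W$-sunflower. Take a maximal collection of its points whose pairwise differences span $W$. This collection has fewer than $K$ points. By maximality, the subset is covered by fewer than $p^kK$ cosets of spaces $U^\ell$, with $U$ a hyperplane of $W$. It therefore has at most $p^kKM^{k-1}$ points. If it contains no sunflower at all, induction on $k$ bounds its size by $(p^kK)^k$. Removing sunflowers greedily gives both statements. ∎

For a finite set $E$, a *hash map* is a map $h:\mathcal C^\ell\to\mathcal C^E$ of the form
$$h(v^1,\dots,v^\ell)=\Big(\sum_{a=1}^\ell\xi_{ae}v^a\Big)_{e\in E},\qquad \xi_{ae}\in\mathbb F_p.$$
The first step of the next proof is the collision estimate behind the leftover hash lemma [12].

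**Lemma 3** *Fix $\mathcal C$, $E$ and $c>0$. Let $q=|\mathcal C|^{|E|}$, $R=\lceil4n(c+2)\rceil$ and $\beta=(2q)^{-R}$. If $K$ is large enough, every family of at most $K^c$ sunflowers admits hash maps $h_1,\dots,h_R$ with the following property. For every $U$-sunflower $\Sigma$ in the family, every $v\in\Sigma$ and every $y\in U^E$, at least $\beta K$ points $v'\in\Sigma$ satisfy $h_t(v')=h_t(v)+y$ for all but fewer than $R/(2n)$ indices $t$.*

**PROOF.** Choose all coefficients independently and uniformly. Fix $\Sigma$, $v$, $y$ and a nonempty $\Sigma'\subseteq\Sigma$. A random $h$ maps $\Sigma'$ into $h(v)+U^E$, a set of $q'\le q$ elements, and two distinct points collide with probability $1/q'$. Let $\psi(z)$ be the fraction of $\Sigma'$ mapped to an element $z$ of this set. Then
$$\mathbb E\sum_z\big(\psi(z)-1/q'\big)^2\le 1/|\Sigma'|.$$
By Markov's inequality, the probability that some $\psi(z)$ is below $1/(2q)$ is at most $4q^2/|\Sigma'|$.

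Start with $\Sigma'=\Sigma$ and reveal the maps one at a time. In round $t$, consider the points of $\Sigma'$ that $h_t$ maps to $h_t(v)+y$. If they form at least a fraction $1/(2q)$ of $\Sigma'$, replace $\Sigma'$ by them. Otherwise keep $\Sigma'$ and say that the round fails.

We always have $|\Sigma'|\ge\beta K$. For large $K$, each round therefore fails with conditional probability at most $K^{-1/2}$. The probability of at least $R/(2n)$ failures is at most $2^RK^{-R/(4n)}\le2^RK^{-c-2}$. A union bound over the at most $qK^{c+1}$ triples $(\Sigma,v,y)$ completes the proof. ∎

### 4.3 Proof of Theorem 1(b)

We may assume $\varepsilon<\nu(\sigma)$. By continuity, choose an integer $D$ and then $\theta>0$ so that

$$
\frac{\nu(\sigma+2/D)-n/D}{1+\theta}>\nu(\sigma)-\varepsilon,\qquad(\sigma+\theta)(1+\theta)<\sigma+\frac1D. \tag{3}
$$

Consider a scheme of size $s\le T^{\sigma+\theta}$. All constants below depend only on $X$, $\sigma$ and $\varepsilon$.

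**Step 1: Test points.** Fix an integral basis of $C$ and let $c_1$ be the sum of the maximum norms of its vectors. Let the integer $\gamma\ge1$ bound the $1$-norms of the rows of $G$. For a prime $p$ put
$$H=c_1p,\qquad B=2\gamma H+1,\qquad\Lambda=5\gamma.$$
Choose $p$ so large that

- reduction modulo $p$ preserves the rank of every set of columns of $G$ and the independence of the basis;
- $p>2^{2^n}+1$, $\ p\ge(2c_1+1)^{4nD}$ and $B<p^{1+\theta}$.

Let $\bar C$ be the kernel of $G$ modulo $p$. Every element of $\bar C$ has an integral lift in $C\cap[-H,H]^n$, and we fix one. Put
$$\mathcal C=\bar C^D,\qquad V=\mathcal C^\ell,\qquad M=p^\ell,$$
where $\ell$ is chosen below. Thus $|V|=M^{D\kappa}$. In each of these spaces, block $j$ consists of all coordinates belonging to variable $j$.

A point $v\in V$ consists of vectors $v^{a,i}\in\bar C$, with $1\le a\le\ell$ and $1\le i\le D$. Let $z^t$ be the lift of $v^{a,i}$, where $t=(i-1)\ell+a-1$, and set
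$$z(v)=\sum_{t=0}^{D\ell-1}B^tz^t\in C.$$
The entries of $z(v)$ lie in the set $A$ of integers that have $D\ell$ digits in base $B$, each in $[-H,H]$. These expansions are unique, and their lexicographic order is the usual order on $A$.

Conversely, suppose $z\in A^n$ and $Gz=0$. Since $\|Gz^t\|_\infty<B$, every digit vector satisfies $Gz^t=0$. Reducing the digits modulo $p$ thus gives a point $\bar z\in V$, and its block $\bar z_j$ depends only on $z_j$.

Let $x^*$ be a relative interior point of $X$. Fix $0<\eta\le1$ such that every point of $x^*+C$ within maximum norm distance $\eta$ of $x^*$ is in the relative interior. Let $\ell$ be the largest integer with $\Lambda B^{D\ell}\le\eta T$. For large $T$,

$$
M^D\le T\le M^{D(1+\theta)}. \tag{4}
$$

The point $x(v)=x^*+\Lambda z(v)/T$ lies in $X$. Its $j$th entry lies in segment number $i_j+\Lambda z_j(v)$, where $i_j=\min\{\lfloor Tx_j^*\rfloor,T-1\}$. Let $\lambda(v)$ represent $x(v)$ using the pairs of consecutive indices that span these segments. We say that $v$ *belongs* to a node $I$ if these pairs are contained in the intervals $I_j$.

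In any search tree, each $v$ belongs to exactly one leaf. The points belonging to a node are described by restricting each $z_j(v)$ to an interval.

**Step 2: Cylinders and pieces.** A *cylinder of type* $\tau\in\{0,\dots,D\ell\}^n$ is a subset of $V$ obtained by prescribing, for each $j$, the digits of $z_j(v)$ in all positions $t\ge\tau_j$. An interval of $A$ is a disjoint union of at most $2BD\ell$ sets with prescribed leading digits. Hence the points belonging to a node split into at most $(2BD\ell)^n$ cylinders.

The *shape* of $\tau$ is the nested schedule $\mathcal J$ with $J_i=\{j:\tau_j\ge i\ell\}$ and $\alpha_i=1/D$ for $i=1,\dots,D$. The number of shapes is bounded by a constant. A shape, and each of its cylinders, is *wide* if $\operatorname{wd}\mathcal J\ge\sigma+2/D$ and *narrow* otherwise. By (3) we have $\nu(\sigma+2/D)>0$, so the shape with every $J_i=N$ is wide.

A cylinder lies in a coset of $\bigoplus_t\bar C_{\{j:\tau_j>t\}}$. Each variable has fewer than $\ell$ free positions beyond those recorded by the shape, and each such position adds at most one to the dimension. So the cylinder has at most $M^{D\dim\mathcal J+n}$ points. By (2), a narrow cylinder has at most

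$$
M^{D(\kappa-\nu(\sigma+2/D))+n} \tag{5}
$$

points.

For a wide shape $\mathcal J$, the space $L_{\mathcal J}=\bigoplus_i\bar C_{J_i}\subseteq\mathcal C$ has width $k=D\operatorname{wd}\mathcal J\ge D\sigma+2$. Let $W_{\mathcal J}$ and $\rho_{\mathcal J}$ be given by Lemma 1. By (3) and (4), for large $T$,

$$
s+1\le M^{k-1}. \tag{6}
$$

A *piece* is a nonempty intersection of a cylinder of wide shape $\mathcal J$ with a coset of $W_{\mathcal J}^\ell$. On such a coset, the digits in the prescribed positions have constant residues modulo $p$. Each residue has at most $2c_1+1$ representatives in $[-H,H]$. The coset therefore meets at most $(2c_1+1)^{nD\ell}\le M^{1/4}$ cylinders of a given type. Consequently the number of pieces of that type is at most

$$
|V|\,M^{-k+1/4}. \tag{7}
$$

**Step 3: The hash maps.** For each node $I$ and each $v$ belonging to it, fix a point of $Q(I)$ that projects to $\lambda(v)$. Let $s_1(v),\dots,s_s(v)$ be its slacks, padded with zeros if necessary, and put $s_0(v)=1$. We suppress their dependence on $I$.

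Let $K=\lfloor M^{1/(8nD)}\rfloor$. Since $k\le nD$, for large $T$ the two remainders in Lemma 2 have at most $M^{k-3/4}$ and $M^{1/4}$ points, respectively. Collect the sunflowers from

- one partition as in Lemma 2(i) of every piece $P$;
- one partition as in Lemma 2(ii) of every set $\{v\in P:s_i(v)>t\}$, for all nodes $I$, all pieces $P$ whose points belong to $I$, all $0\le i\le s$ and all $t\ge0$.

There are $O(T^{2n})$ nodes, $|V|\le T^n$, and each slack has at most $|V|+1$ distinct level sets. So the family has at most $K^c$ members for a constant $c$. Apply Lemma 3 with
$$E=\{(\mathcal J,u):\mathcal J\text{ wide},\ 0\ne u\in W_{\mathcal J}\}.$$
We obtain constants $q,R,\beta$ and hash maps $h_1,\dots,h_R$.

**Step 4: The objective.** We first define a separable function on $\mathcal C^E$. We call the components of $y\in\mathcal C^E$ *columns*, and write $y_j$ for block $j$ of all columns. For a wide $\mathcal J$, define $g_j^{\mathcal J}(y_j)$ by looking only at the columns $(\mathcal J,u)$:

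- If block $j$ is zero in all of them, the value is $0$.
- If it is nonzero in exactly one column $(\mathcal J,u)$ and equals $u_j$ there, the value is $-1$ when $j=\rho_{\mathcal J}(u)$ and $0$ otherwise.
- In all other cases the value is $n$.

We claim that $1+\sum_jg_j^{\mathcal J}(y_j)\ge0$ on $\mathcal C^E$. This is clear if some term equals $n$. Otherwise each column $(\mathcal J,u)$ has the form $u_{S_u}$, where $S_u$ is the set of its nonzero blocks, and the sets $S_u$ are pairwise disjoint. Since $u\in L_{\mathcal J}$ and $u_{S_u}\in\mathcal C$, we have $u_{S_u}\in L_{\mathcal J}$. By Lemma 1(ii), at most one $S_u$ contains $\rho_{\mathcal J}(u)$, which proves the claim.

Let $g(y)=\sum_{\mathcal J}\big(1+\sum_jg_j^{\mathcal J}(y_j)\big)\ge0$. Absorbing the constants, write $g(y)=\sum_jg_j(y_j)$, and choose a constant $\Phi$ with $|g_j|\le\Phi/n$ for all $j$.

Let $[\mathcal J,u]\in\mathcal C^E$ have $u$ in column $(\mathcal J,u)$ and zero elsewhere. Fix a nonzero $u_{\mathcal J}\in W_{\mathcal J}$ for each wide shape, and put
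$$y^0=\sum_{\mathcal J}[\mathcal J,u_{\mathcal J}],\qquad y^{\mathcal J}=y^0-[\mathcal J,u_{\mathcal J}].$$
Lemma 1(i) gives

$$
g(y^{\mathcal J})=1,\qquad g(y^{\mathcal J}+[\mathcal J,u])=0\quad\forall\,u\in W_{\mathcal J}\setminus\{0\}. \tag{8}
$$

Next we transfer $g$ to $V$. Let $Z_0$ be a largest fiber of $(h_1,\dots,h_R)$, so that $|Z_0|\ge q^{-R}|V|\ge\beta|V|$. Fix $v^0\in Z_0$ and let
$$\hat h_t(v)=h_t(v)-h_t(v^0)+y^0.$$
Block $j$ of $\hat h_t(v)$ is given by a formula in $v_j$ alone. If it takes one value $y_j$ for all but fewer than $R/n$ indices $t$, put $\varphi_j(v_j)=g_j(y_j)$. Otherwise put $\varphi_j(v_j)=\Phi$.

Then $\varphi=\sum_j\varphi_j$ is nonnegative on $V$. This is clear if some term is $\Phi$. If none is, some $t$ is exceptional for no $j$, and $\varphi(v)=g(\hat h_t(v))\ge0$.

Let $Z$ be the zero set of $\varphi$. Let $\Gamma_{\mathcal J}$ be the set of $v$ with $\hat h_t(v)=y^{\mathcal J}$ for all but fewer than $R/(2n)$ indices $t$. By (8), $\varphi=1$ on $\Gamma_{\mathcal J}$. The sunflowers in our family have the following properties.

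**(A)** A $W_{\mathcal J}$-sunflower that meets $Z_0$ has at least $\beta K$ points in $\Gamma_{\mathcal J}$.

**(B)** A $U$-sunflower with $U\subseteq W_{\mathcal J}$ that meets $\Gamma_{\mathcal J}$ has at least $\beta K$ points in $Z$.

For (A), apply Lemma 3 with $y=-[\mathcal J,u_{\mathcal J}]$. For (B), apply it with $y=[\mathcal J,u]$ for a nonzero $u\in U$. The resulting points have $\hat h_t=y^{\mathcal J}+[\mathcal J,u]$ with fewer than $R/n$ exceptions, so they lie in $Z$ by (8).

Finally we transfer $\varphi$ to $X$. For each $z_j\in A$, give $f_j$ the value $\varphi_j(\bar z_j)$ at both ends of segment $i_j+\Lambda z_j$, if that segment exists. Give it the default value $\Phi$ at all other breakpoints, and interpolate linearly. Then $f=\sum_jf_j$ satisfies

$$
f(x(v))=\varphi(v)\quad\forall v\in V,\qquad f\ge0\ \text{ on }X. \tag{9}
$$

The equality is immediate. For the inequality, take $x\in X$ and a segment containing each $x_j$. If one of these segments has the default value at both ends, then $f(x)\ge\Phi-(n-1)\Phi/n\ge0$. Otherwise there is $z\in A^n$ with $\|Tx-Tx^*-\Lambda z\|_\infty\le2$, and $f_j(x_j)\ge\varphi_j(\bar z_j)$ for every $j$ because $\Lambda\ge5$. Since $G(x-x^*)=0$, we get $\|Gz\|_\infty\le2\gamma/\Lambda<1$. Hence $Gz=0$, so $\bar z\in V$ and $f(x)\ge\varphi(\bar z)\ge0$.

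**Step 5: Counting leaves.** Let $\delta'=\beta^3/4$ and $\delta=\min\{\theta,\delta'/(2\Phi)\}$. The costs in the theorem are $(f_j+\Phi)/(2\Phi)$, which take values in $[0,1]$. Consider a tree that closes the gap to $\delta$ for them. Split the points belonging to each leaf into cylinders as in Step 2, and split the wide cylinders into pieces. This partitions $V$.

Let $P$ be one of these pieces, with shape $\mathcal J$ and leaf $I$. Apply the affine Farkas lemma to $Q(I)$, as in [22], and undo the normalization. By (9) there are $\mu_0,\dots,\mu_s\ge0$ with
$$
\varphi(v)+\delta'=\sum_{i=0}^s\mu_is_i(v)\qquad\forall v\in P .
$$
Put $P_{i,t}=\{v\in P:\mu_is_i(v)>t\}$ for $t\ge0$. By (B) and the partitions of Step 3,
$$|Z\cap P_{i,t}|\ge\beta\big(|\Gamma_{\mathcal J}\cap P_{i,t}|-M^{1/4}\big).$$
This is a corruption inequality of the kind used in [4]. The terms $\mu_is_i$ sum to $\delta'$ on $Z\cap P$ and to $1+\delta'$ on $\Gamma_{\mathcal J}\cap P$. Therefore
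$$
\delta'|P|\ \ge\ \sum_{i=0}^s\int_0^{1+\delta'}|Z\cap P_{i,t}|\,dt\ \ge\ \beta(1+\delta')\big(|\Gamma_{\mathcal J}\cap P|-(s+1)M^{1/4}\big).
$$
By (A) we also have $|\Gamma_{\mathcal J}\cap P|\ge\beta(|Z_0\cap P|-M^{k-3/4})$. Combining these inequalities with (6) gives
$$
|Z_0\cap P|\le\frac\beta4|P|+\frac2\beta M^{k-3/4}.
$$

Sum this over the pieces of the partition, using (7) for each of the at most $(D\ell+1)^n$ types. The wide cylinders contain at most
$$
\Big(\frac\beta4+\frac2\beta(D\ell+1)^nM^{-1/2}\Big)|V|\le\frac\beta2|V|
$$
points of $Z_0$ when $T$ is large. The narrow cylinders thus contain at least $\beta M^{D\kappa}/2$ points. Each leaf contributes at most $(2BD\ell)^n$ cylinders, so by (5) the number of leaves is at least
$$
\frac{\beta\,M^{D\nu(\sigma+2/D)-n}}{2(2BD\ell)^n}.
$$
By (3) and (4), this exceeds $T^{\nu(\sigma)-\varepsilon}$ for large $T$. ∎

## 5 Applications

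In this section we evaluate or bound $\nu$ for several classes of problems. By Corollary 1 and Theorem 1, *SOS2* branching with all $t$ row inequalities needs at least $T^{\nu(t+1)-o(1)}$ nodes in the worst case.

### 5.1 Generic Rows

Suppose that $I\subseteq N$ indexes $2m+1$ columns of rank $m\ge1$, any $m$ of which are independent. Every decomposition displays a partition $\pi$ whose parts each contain at most $m$ elements of $I$. To find it, keep moving toward a part that holds a majority of $I$. For this partition, (1) and monotonicity give

$$
w_J(\pi)\ge w_{J\cap I}(\pi)=\dim C_{J\cap I}\qquad\forall J\subseteq N. \tag{10}
$$

**Corollary 2** *Let $G$ have $m\ge1$ rows and $n\ge2m+1$ columns, any $m$ of which are independent. Then $\nu(\sigma)=(n-m)(1-\sigma/(m+1))$ for $1\le\sigma\le m+1$.*

**PROOF.** The schedule that gives weight $\sigma/(m+1)$ to $N$ and the rest to $\emptyset$ has width at most $\sigma$ on a caterpillar. Its dimension is $\sigma(n-m)/(m+1)$.

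Conversely, given a nested schedule, order $N$ so that every $J_i$ is an initial segment. Let $I$ consist of the first $2m+1$ elements. By (10), every decomposition displays a partition $\pi$ with
$$w_{J_i}(\pi)\ge\min\{\dim C_{J_i},m+1\}\ge\frac{m+1}{n-m}\dim C_{J_i}\qquad\forall i.$$
Hence $\dim\mathcal J\le\frac{n-m}{m+1}\operatorname{wd}\mathcal J$. ∎

For a single row with nonzero coefficients, the best scheme of size $O(T)$ thus needs $T^{(n-1)/2+o(1)}$ nodes, whereas size $O(T^2)$ makes branching unnecessary.

### 5.2 Transportation Problems

Consider a complete transportation problem with $n_1$ supply nodes and $n_2$ demand nodes, where $2\le n_1\le n_2$. Assume that some feasible flow lies strictly between the bounds. Then $\kappa=(n_1-1)(n_2-1)$, and $r(J)$ is the size of a spanning forest of the arc set $J$. Complete enumeration examines $O(T^\kappa)$ feasible combinations of segments.

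**Corollary 3** *We have $\nu(n_1+1)=0$. If $\zeta=2\sigma(n_1+n_2-1)/\kappa\le1$, then*
$$\nu(\sigma)\ge\kappa\,(1-\zeta+\zeta\ln\zeta).$$
*In particular, $\nu(\sigma)=(1-o(1))\kappa$ when $n_1\to\infty$ and $\sigma=o(n_1)$.*

**PROOF.** Take the caterpillar that lists the arcs one demand node after another. In a displayed partition $\{S,\{e\},S'\}$, the sets $S$ and $S'$ share at most one demand node. So $r(S)+r(S')\le2n_1+n_2-1$, and $w_N\le n_1+1$. This gives the first statement.

For the lower bound we use the theorem of Hliněný and Whittle [11] that a graph with at least one edge has the same tree-width as its cycle matroid. It implies that, for any decomposition, the tree-width of the graph $J$ is at most the maximum of $1$ and the numbers
$$\sum_{S\in\pi}r(J\setminus S)-2r(J),\qquad\pi\text{ displayed}.$$
By subadditivity of $r$, each of these numbers is at most $2w_J(\pi)$. A simple graph $J$ of tree-width $w$ has at most $w\,r(J)$ edges. Hence

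$$
\dim C_J=|J|-r(J)\le2(n_1+n_2-1)\max_{\pi\text{ displayed}} w_J(\pi). \tag{11}
$$

Now take a nested schedule of width at most $\sigma$ and an optimal decomposition. Put $J(t)=J_i$ for $\alpha_1+\dots+\alpha_{i-1}<t\le\alpha_1+\dots+\alpha_i$. Monotonicity gives $t\,w_{J(t)}(\pi)\le\sigma$ for every displayed $\pi$. By (11),
$$
\dim\mathcal J\le\int_0^1\min\{\kappa,\zeta\kappa/t\}\,dt=\kappa\zeta(1-\ln\zeta).\qquad∎
$$

The largest networks tested in [21] are $20\times20$. For such a network and large $T$, *SOS2* branching with every one row inequality needs at least $T^{74}$ nodes in the worst case. The convex hull, in contrast, has a formulation of size $O(T^{21})$.

### 5.3 Binary Variables

By Proposition 1, digit branching attains the exponent $\nu(\sigma)$ for every $X$. It can also use schedules that are not nested, and this can lower the exponent.

**Corollary 4** *Let $G$ have two rows and $a\ge3$ copies of each column $(1,i)^{\mathsf T}$, $i=1,\dots,5$, and let $X$ meet the open unit cube. With schemes of size $O(T)$, digit branching needs only $O(T^{5a/2})$ nodes, whereas SOS2 branching needs at least $T^{3a-8-o(1)}$ nodes in the worst case.*

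**PROOF.** Here $\kappa=5a-2$. Call the copies of one column a group. Give weight $1/6$ to each of the five unions of three cyclically consecutive groups, and weight $1/6$ to $\emptyset$. Use a decomposition in which each group forms a subtree.

At a vertex in the subtree of a group, $w_J\le2$ if $J$ contains the group and $w_J=0$ otherwise. The weighted sum there is at most $1$. At every other vertex $w_J\le1$. So the schedule has width at most $1$, and its dimension is $5(3a-2)/6$. Proposition 1 gives $O(T^{5a/2-1/3}\log T)$ nodes.

Now take a nested schedule of width at most $1$. Let the weight of a variable be the total weight of the sets containing it, and let $t_i$ be the third largest weight in group $i$. Applying (10) to the three heaviest variables of group $i$ gives $2t_i\le1$. Applying it to the set consisting of the heaviest variable of each group shows that the three smallest $t_i$ sum to at most $1$. Thus $\sum_it_i\le2$. The dimension of the schedule is at most the total weight of the variables, which is at most $10+2(a-2)$. Hence $\nu(1)\ge3a-8$. ∎

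### 5.4 Inequality Constraints

The problem in [21] is stated with inequalities. The lower bound applies to it through any face.

**Corollary 5** *Let $F$ be a nonempty face of a fixed rational polytope $X'\subseteq[0,1]^n$, and let $\nu$ be the exponent of $X=\operatorname{aff}(F)\cap[0,1]^n$. For $\sigma\ge1$ and any scheme of size $O(T^\sigma)$ for $X'$, closing the gap to $0$ by SOS2 branching requires at least $T^{\nu(\sigma)-o(1)}$ leaves for some continuous costs with $T$ equal segments.*

**PROOF.** In Section 4.3, choose $x^*$ and $\eta$ so that all test points lie in $F$. Take an affine function that is nonnegative on $X'$ and vanishes there exactly on $F$. The convex hull of the *SOS2* model has finitely many extreme points, so adding a large multiple of this function makes $f$ nonnegative on $X'$. The values at the test points do not change, and Step 5 applies as before. ∎

## 6 Conclusions

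For every fixed rational system of equations and costs with $T$ equal segments, formula (2) gives the exact exponent of the number of nodes in *SOS2* branch-and-cut as a function of the size of its relaxations. On large transportation networks, even the complete family of one row inequalities leaves this exponent close to that of enumeration. Binary variables that encode the digits of the segment numbers never raise the exponent and sometimes lower it.

These are worst case results for $T\to\infty$ with large constants. They do not conflict with the gains reported in [21] for four or five segments.

Two questions remain open. For inequality constraints we have a lower bound but no matching formula. Also, our proof uses the fact that there are only polynomially many possible nodes. It therefore does not cover branching on individual segment indicators in the disaggregated convex combination model used for the experiments in [21].
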